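# Optimal Rates of Linear Source-Seeking Dynamics in Strongly Convex Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear vehicle can be steered to the minimum of an unknown strongly convex field by linear time-invariant (LTI) gradient feedback. Up to an absolute constant, the best dimension-independent rate is an explicit function of the zeros of the vehicle and the condition number $\kappa$. The upper bound holds for cooperating teams of any size. The lower bound is attained by one vehicle with a causal Zames-Falb (ZF) certificate. Hence neither cooperation nor non-causal multipliers can improve on convex synthesis by more than a constant factor. Our formula contains terms that are absent from the gain-margin formula for quadratic fields, and these can change the exponent. For a vehicle with undamped zeros, such as a quadrotor with a slung load, the optimal rate is of order $\kappa^{-1/4}$ in quadratic fields but $\kappa^{-1/3}$ in strongly convex fields. For a vehicle whose only zero is $z>0$, it is exactly $2z/(\sqrt{8\kappa+1}-3)$ for every team size.

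## I. Introduction

A vehicle looking for the origin of a pollutant has to descend an unknown field using local gradients. Unlike an optimization algorithm, it cannot choose its next position freely, because its own dynamics lie in the loop.

Datar and Werner [1] use integral quadratic constraints (IQCs) to certify convergence rates of such loops for a given controller. In their LTI examples, quadratic fields turn out to be the worst case, and non-causal multipliers help considerably for a non-minimum phase vehicle. They also show that in quadratic fields the center of a flock behaves like one vehicle. They leave controller synthesis open.

This paper asks for the best rate that any LTI controller can achieve. Let $z_1,\dots,z_n$ be the zeros of the vehicle, with multiplicity. Group them into octaves and put

$$
D_k(\alpha)=\sum_{2^k\le |z_j|<2^{k+1}}\frac{(\operatorname{Re}z_j+\alpha)_+}{|z_j|},\qquad 
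T(\alpha)=\sum_{k\in\mathbb Z}\frac{D_k(\alpha)+\sqrt{D_k(\alpha)}}{2^k}. \tag{1}
$$

Our main result, Theorem 5, says that the optimal rate is within an absolute constant factor of the solution of

$$\alpha\,T(\alpha)=\kappa^{-1/2}.$$

The constant does not depend on the vehicle, its order, $\kappa\ge2$, or the number of vehicles. Thus $T$ acts as an effective delay. Quadratic fields obey the same law without the square roots in (1).

### Related Work

IQC rate analysis was developed in [3], [4], [5], and it is applied to cooperative control in [2]. Lessard and Seiler [6] bound the rates that a fixed IQC can certify. Scherer and Ebenbauer [7] show that joint synthesis of a controller and a causal ZF multiplier is convex, also with a plant in the loop. See [8], [9] for recent extensions. These are sufficient conditions, and no efficient joint search over general multipliers is known [9]. Kharitenko and Scherer [10] prove that the discrete-time ZF stability test for a given loop is exact when all dimensions are allowed. This does not identify the best loop.

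For quadratic fields, optimal design is Tannenbaum's gain-margin problem [11], as observed for optimization algorithms in [12], [13]. For general fields and no plant, the triple momentum method [14] matches the lower bound of Drori and Taylor [15]. There the two classes have the same order of complexity, although particular methods such as the heavy ball separate them [16]. We know of no earlier matching bounds for general strongly convex fields with an arbitrary plant in the loop.

Our hard fields are suprema over probability vectors, an idea taken from [15]. The new ingredients are a fixed-point argument that makes them effective against every team, and an entropy potential that handles all octaves at once.

### Outline

Sections II and III give the notation and the problem. Section IV contains the main results and Section V two examples with explicit constants. Section VI concludes. Proofs are in the Appendix.

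## II. Notation

$\mathcal S(m,L)$ is the class of $m$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/m>1$. A hat denotes the Laplace transform, and $\mathbf 1$ is the vector of ones. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

Let $\mathcal H=L^2(\mathbb R)$, and let $\mathcal P$ be the set of finitely supported probability measures on $(0,\infty)$. For $\nu\in\mathcal P$, $\mathsf E\nu$ is its mean and $\nu\vee\theta$ is its image under $\xi\mapsto\max(\xi,\theta)$.

## III. Problem Setup

Along each axis of $\mathbb R^d$, vehicle $i$ is a minimal single-input single-output system $\dot x_i=Ax_i+Bv_i$, $y_i=Cx_i$, with transfer function $P\not\equiv 0$.

**Assumption 1.** $P$ has zeros $z_1,\dots,z_n$ with $n\ge1$, none of them at the origin.

A *team* consists of $N$ such vehicles and one finite-dimensional proper LTI controller, which acts identically on every axis. The controller reads all states $x_i$ and all gradients, and sets all inputs $v_i$. The closed loop is

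$$
\dot\eta=A_G\eta+B_Gu,\qquad y=C_G\eta,\qquad u_i=\nabla f(y_i). \tag{2}
$$

As in [1], we require integral action: $A_G\eta^0=0$ and $C_G\eta^0=\mathbf 1$ for some $\eta^0$. If $y_*$ minimizes $f$, then $\eta_*=\eta^0\otimes y_*$ is an equilibrium.

The team *has rate* $\alpha$ if there is a constant $c_0$ such that

$$
\|\eta(t)-\eta_*\|\le c_0e^{-\alpha t}\|\eta(0)-\eta_*\| \tag{3}
$$

for all $d$, all $f\in\mathcal S(m,L)$ on $\mathbb R^d$, and all trajectories. This is the guarantee that ZF certificates provide. Let $\alpha_N$ be the supremum of the rates of all teams of size $N$. Let $\alpha_N^{\rm quad}$ be the same supremum when only quadratic fields are admitted.

### A. Interpolation constraints

Take $y_*=0$ and write $u=my+(L-m)p$. Then $p_i=\nabla g(y_i)$, where $g$ is convex with $1$-Lipschitz gradient, and

$$
\dot\eta=A_m\eta+B_mp,\qquad A_m=A_G+mB_GC_G,\quad B_m=(L-m)B_G. \tag{4}
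$$

Fix $\alpha>0$. Call $z_j$ *slow* if $\operatorname{Re}z_j>-\alpha$, and put $\zeta_j=z_j+\alpha$. Define

$$
\Theta(s)=C_G\big((s-\alpha)I-A_m\big)^{-1}B_m,\qquad \mathcal B(s)=\prod_{z_j\text{ slow}}\frac{\zeta_j-s}{\zeta_j+s}.
$$

Suppose a team has a rate larger than $\alpha$, at least on quadratic fields. Then $A_m+\alpha I$ is Hurwitz and

$$
\Theta/\mathcal B\text{ has no poles in }\operatorname{Re}s\ge0,\qquad \Theta(\alpha)\mathbf 1=(1-\kappa)\mathbf 1. \tag{5}
$$

The first property holds because $\Theta$ is $P(s-\alpha)$ times the stable shifted transfer matrix from $p$ to $v$. The second follows from $(\kappa-1)A_m\eta^0=B_m\mathbf 1$.

Let $\mathcal K\subset\mathcal H$ be the space of real functions $\chi$ on $[0,\infty)$ such that $\hat\chi$ is a strictly proper fraction with denominator $(s+\alpha)\prod_{\rm slow}(s+\zeta_j)$. Let $\chi_0$ be the coefficient of $e^{-\alpha t}$ in $\chi$, and set

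$$
\Lambda(\chi)=-(\kappa-1)\,\chi_0\,\hat\chi(\alpha). \tag{6}
$$

We will often use that $\langle\chi,w\rangle=\chi_0\hat w(\alpha)$ whenever $w\in L^2(0,\infty)$ and $\hat w$ vanishes at the zeros of $\mathcal B$, with multiplicity.

## IV. Theory

We start with quadratic fields. For $N=1$, the first lemma is Tannenbaum's formula [11] on a shifted half-plane.

**Lemma 1.** For every $N$, $\alpha_N^{\rm quad}$ is the unique positive solution of

$$
\prod_j\Big(1+\frac{4\alpha(\operatorname{Re}z_j+\alpha)_+}{|z_j|^2}\Big)=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2. \tag{7}
$$

*Proof.* See Appendix. ∎

For synthesis we use the causal multipliers

$$
M(s)=w_0+\sum_k w_k\frac{\Omega_k(s+\alpha)}{s+\alpha+\Omega_k},\qquad w_0>0,\ w_k\ge0,\ \Omega_k>0, \tag{8}
$$

where the sum is finite.

**Lemma 2.** Suppose that no zero has real part $-\alpha$, and that some multiplier (8) satisfies

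$$
\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}M(\mathrm i\omega)\,|\hat\chi(\mathrm i\omega)|^2d\omega>M(\alpha)\Lambda(\chi)\qquad\forall\chi\in\mathcal K\setminus\{0\}. \tag{9}
$$

Then a single vehicle can be given rate $\alpha$, with $M$ as certificate.

*Proof.* See Appendix. ∎

Condition (9) is a linear matrix inequality in the weights, of size at most $n+1$. It is a Pick-matrix form of convex synthesis in the spirit of [7].

For the converse, we associate with $\chi\in\mathcal K$ a curve in $\mathcal H$ and its averages:

$$
a(\xi)=\sqrt\xi\;\chi\Big(\cdot-\frac{\ln\xi}{2\alpha}\Big)\quad(\xi>0),\qquad p_\nu=\int a\,d\nu\quad(\nu\in\mathcal P).
$$

A function $\psi:\mathcal P\to\mathbb R$ is a *potential of slope* $\gamma>0$ for $\chi$ if:

- **(P1)** $\psi(\nu)-\frac12\|p_\nu\|^2$ is convex in $\nu$, and is at least $\epsilon\,\mathsf E\nu$ for some $\epsilon>0$;
- **(P2)** dilating $\nu$ by $t>0$ multiplies $\psi(\nu)$ by $t$;
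- **(P3)** $\psi(\nu\vee1)-\psi(\nu)\le\gamma\,\big(\mathsf E(\nu\vee1)-\mathsf E\nu\big)$.

The conjugate of a potential is a self-similar convex field. By (P3), it can hide the part $\xi<1$ of the curve from every team.

**Lemma 3.** If some $\chi\in\mathcal K$ has a potential of slope $\gamma\le\Lambda(\chi)$, then $\alpha_N\le\alpha$ for all $N$.

*Proof.* See Appendix. ∎

The next lemma is the main technical step. The obvious candidate $\frac12\|p_\nu\|^2+\epsilon\,\mathsf E\nu$ is not enough for it, since its slope can grow with the number of octaves.

**Lemma 4.** Suppose that

$$
\sup_\omega|\hat\chi(\mathrm i\omega)|\le\frac1\alpha,\qquad \int_{|\omega|\ge w}|\hat\chi(\mathrm i\omega)|^2d\omega\le\frac1w\quad\forall w>0. \tag{10}
$$

Then $\chi$ has a potential of slope $\gamma\lesssim1/\alpha$.

*Proof.* See Appendix. ∎

The function $\alpha T(\alpha)$ is continuous, tends to $0$ at $0$, is strictly increasing where positive, and is unbounded. Hence $\bar\alpha T(\bar\alpha)=\kappa^{-1/2}$ has exactly one solution $\bar\alpha>0$.

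**Theorem 5.** There is an absolute constant $C_*$ such that, for every vehicle satisfying Assumption 1, every $\kappa\ge2$ and every $N\ge1$,

$$
\bar\alpha/C_*\le\alpha_1\le\alpha_N\le C_*\bar\alpha .
$$

The lower bound is certified by a causal multiplier (8).

*Proof.* See Appendix. ∎

**Corollary 6.** Fix the vehicle and let $\kappa\to\infty$. Uniformly in $N$, the optimal rates have the following orders.

| Rightmost zeros | $\alpha_N^{\rm quad}$ | $\alpha_N$ |
|---|---|---|
| in the open left half-plane | $1$ | $1$ |
| on the imaginary axis | $\kappa^{-1/4}$ | $\kappa^{-1/3}$ |
| in the open right half-plane | $\kappa^{-1/2}$ | $\kappa^{-1/2}$ |

*Proof.* For small $\alpha$, $T(\alpha)$ is respectively zero, of order $\sqrt\alpha$, and of order one. The left side of (7) exceeds one by respectively zero, order $\alpha^2$, and order $\alpha$. ∎

**Remark 1.** The upper bound in Theorem 5 concerns the true rate, so it applies to every method of certifying (3). In particular, the non-convex search over controllers, team sizes and non-causal multipliers can beat the convex test (9) by at most the factor $C_*^2$.

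## V. Examples

The constant $C_*$ produced by the proof is very large. With few zeros, the simple potential gives much sharper bounds.

**Lemma 7.** Let $R(t)=\int\chi(r)\chi(r+t)\,dr$, and suppose that

$$
\Lambda(\chi)>\gamma_0:=\sup_{t>0}\frac{e^{\alpha t}}{2\alpha}\big(\alpha R(t)-R'(t)\big). \tag{11}
$$

Then $\alpha_N\le\alpha$ for all $N$.

*Proof.* See Appendix. ∎

### A. A non-minimum phase vehicle

**Theorem 8.** If the only zero of $P$ is $z>0$, then for all $N$ and all $\kappa>1$,

$$
\alpha_N=\frac{2z}{\sqrt{8\kappa+1}-3},\qquad\alpha_N^{\rm quad}=\frac z{\sqrt\kappa-1}.
$$

*Proof.* See Appendix. ∎

Here cooperation and non-causal multipliers give no improvement at all. The loop $5(s-1)/(s(s^2+s+25))$ studied in [1] loses stability at $m=1$, $L=2.5$. Treating it as the vehicle, the optimal rate for these fields is about $1.26$, compared with $1.72$ for quadratic fields.

### B. Quadrotor with a slung load

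Consider a vehicle carrying an undamped pendulum of frequency $\omega_0$. The linearized map from horizontal force to vehicle position is proportional to

$$\frac{s^2+\omega_0^2}{s^2(s^2+\omega_1^2)},\qquad \omega_1>\omega_0 .$$

**Theorem 9.** If the zeros of $P$ are $\pm\mathrm i\omega_0$, then $\alpha_N^{\rm quad}=\omega_0/\sqrt{2(\sqrt\kappa-1)}$. As $\kappa\to\infty$, uniformly in $N$,

$$
\tfrac12-o(1)\le\frac{\kappa^{1/3}\alpha_N}{\omega_0}\le4^{-1/3}+o(1).
$$

*Proof.* See Appendix. ∎

Since $4^{-1/3}\approx0.63$, the two bounds differ by a factor of about $1.26$. For this vehicle, design based on quadratic fields overestimates the achievable rate by an unbounded factor.

## VI. Conclusions and Future Work

The zeros of a vehicle determine its optimal LTI source-seeking rate up to an absolute constant, and one vehicle with a causal certificate attains that order. Lightly damped zeros cost more in strongly convex fields than quadratic fields can reveal.

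Three questions remain open.

1. We have not determined the exact optimum for several zeros.
2. The square-root terms in the upper bound use the uniformity of (3) in $d$. For one fixed dimension, our results only place the optimum between $\bar\alpha/C_*$ and $\alpha_N^{\rm quad}$.
3. The upper bounds do not cover time-varying or nonlinear controllers, including the nonlinear flocking interactions of [1]. Periodic controllers already escape the classical gain-margin limit [17], so such an extension would need further constraints.

## Appendix

### A. Two auxiliary constructions

**Realizing a controller.** Let $N=1$, and suppose that no zero has real part $-\alpha$. Let $\Theta_0$ be real rational and proper, satisfy (5), and have one of the following properties:

- **(a)** $\Theta_0(s)\notin[1,\infty)$ for $\operatorname{Re}s\ge0$ and for $s=\infty$;
- **(b)** $\inf_\omega\operatorname{Re}[M(1-\Theta_0)](\mathrm i\omega)>0$.

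We construct a controller with integral action such that $A_m+\alpha I$ is Hurwitz and $\Theta$ has the same property.

Multiply $\Theta_0$ by $(1+\epsilon\alpha)/(1+\epsilon s)$. This preserves (5). On bounded sets the change is small for small $\epsilon$. For large $|s|$ the product is close to $\Theta_0(\infty)/(1+\epsilon s)$, whose real part is at most $\max(0,\Theta_0(\infty))<1$. So (a) or (b) is preserved. Repeat this until the resulting $\Theta$ has at least the relative degree of $P$.

Choose a state feedback $K$ that places the poles of the vehicle to the left of $-\alpha$. The resulting transfer function $P_K$ has the same numerator as $P$. By (5), $Q(s)=\Theta(s+\alpha)/P_K(s)$ is proper and has its poles to the left of $-\alpha$. The controller

$$v=Kx+Qp,\qquad p=\frac{u-my}{L-m}$$

realizes $\Theta$. The steady state for $p\equiv-1/(\kappa-1)$ has $y=1$ and $u=0$, so it serves as $\eta^0$.

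**Octave estimates.** Let $\Omega=2^k$. Take a conjugation-closed family of slow zeros with $\Omega\le|z_j|<2\Omega$ and $|z_j|\ge2\alpha$. Let $\mathcal B_k$ be the corresponding factor of $\mathcal B$, and let $\delta_k=\sum\operatorname{Re}\zeta_j/\Omega$. Then

$$\Omega/2\le|\zeta_j|\le3\Omega,\qquad \delta_k\le2D_k(\alpha).$$

A real zero contributes the factor $1-2s/(s+\zeta)$, and a conjugate pair contributes

$$1-\frac{4s\operatorname{Re}\zeta}{(s+\zeta)(s+\bar\zeta)}.$$

All factors are unimodular on the imaginary axis, so their distances from $1$ add up to at least $|1-\mathcal B_k|$. This gives

$$
|1-\mathcal B_k(\mathrm i\omega)|\lesssim\delta_k|\omega|/\Omega\qquad(|\omega|\le\Omega/4). \tag{12}
$$

If the family contains no real zero, then also

$$
|1-\mathcal B_k(\mathrm i\omega)|\lesssim\frac{\delta_k\Omega}{|\omega|}\quad(|\omega|\ge6\Omega),\qquad\int_{\mathbb R}|1-\mathcal B_k(\mathrm i\omega)|^2d\omega=4\pi\Omega\delta_k. \tag{13}
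$$

The identity holds because $|1-\mathcal B_k|^2=2\operatorname{Re}(1-\mathcal B_k)$ on the axis and $s(1-\mathcal B_k(s))\to2\Omega\delta_k$ at infinity.

### B. Proofs

**Proof of Lemma 1.** The left side of (7) equals $|\mathcal B(\alpha)|^{-2}$. It is continuous, unbounded, and strictly increasing once it exceeds one. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Suppose a team has a rate larger than $\alpha$ on quadratic fields. Then $I-t\Theta(s)$ is invertible for $t\in[0,1]$ and $\operatorname{Re}s\ge0$. So the eigenvalues of $\Theta(s)$ avoid $[1,\infty)$. The function

$$\phi(w)=\frac{1-\sqrt{1-w}}{1+\sqrt{1-w}}$$

maps the complement of this ray into the unit disc and vanishes at $0$. By (5), $X=\phi(\Theta)/\mathcal B$ is holomorphic and bounded in the right half-plane. Its spectral radius is below one on the axis.

The maximum principle gives $|\operatorname{tr}X(\alpha)^l|\le N$ for all $l$, so $X(\alpha)$ has spectral radius at most one. It has the eigenvalue $-\rho/\mathcal B(\alpha)$. Hence $|\mathcal B(\alpha)|\ge\rho$.

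Conversely, let $|\mathcal B(\alpha)|>\rho$, with no zero of real part $-\alpha$. Put $\theta=\rho/\mathcal B(\alpha)$. Then

$$\Theta_0=1-\Big(\frac{1+\theta\mathcal B}{1-\theta\mathcal B}\Big)^2$$

satisfies (5) and (a). The realized loop has all poles to the left of $-\alpha$ for every curvature in $[m,L]$. Diagonalizing the Hessian and using compactness of $[m,L]$ gives (3) for quadratic fields. For $N>1$, use independent copies. ∎

**Proof of Lemma 2.** We use the Nevanlinna-Pick theorem with multiplicities [18] in the following form. Let $Z_0$ be real rational, proper and stable, with $\langle\chi,Z_0\chi\rangle>0$ on $\mathcal K\setminus\{0\}$. Then there is a function $Z$ of the same kind with $\inf_\omega\operatorname{Re}Z(\mathrm i\omega)>0$ that agrees with $Z_0$ at $\alpha$ and at the slow $\zeta_j$, with multiplicity.

Take $Z_0=M\,(1+(\kappa-1)\mathcal B/\mathcal B(\alpha))$. Then $\langle\chi,Z_0\chi\rangle$ is the difference of the two sides of (9). Since $\operatorname{Re}M\ge w_0$ in the right half-plane, $\Theta_0=1-Z/M$ is stable. It satisfies (5) and (b), so we can realize it as in Part A.

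Let $\tilde p=e^{\alpha t}p$ and $\tilde y=e^{\alpha t}y$. The causal case of [1, Theorem 2] states the following. If $h\ge0$ is supported in $[0,\infty)$, $h_0\ge\int h$, and $M(s)=h_0-\hat h(s+\alpha)$, then

$$
\int_0^{t_1}\langle\tilde p,\,M(\tilde y-\tilde p)\rangle\,dt\ge0\qquad\forall t_1\ge0 .
$$

The multiplier (8) has this form, with $h(t)=\sum w_k\Omega_k^2e^{-\Omega_kt}$.

Write $\tilde y=\Theta\tilde p+y^0$, where the free response satisfies $\|y^0\|_{L^2}=O(\|\eta(0)\|)$. Truncate $\tilde p$ at $t_1$. Causality and (b) give

$$\epsilon\|\tilde p\|^2\le\|\tilde p\|\,\|My^0\|$$

for some $\epsilon>0$. Thus $\|\tilde p\|_{L^2}=O(\|\eta(0)\|)$, uniformly in $t_1$, $f$ and $d$. Since $A_m+\alpha I$ is Hurwitz, (3) follows. ∎

**Proof of Lemma 3.** Suppose that some team has a rate $\alpha'>\alpha$. Its estimate (3) also holds for fields on $\mathcal H$ with minimizer $0$. To see this, restrict the field to an increasing sequence of finite-dimensional subspaces with dense union, and pass to the limit by Gronwall's inequality.

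*Step 1: the field.* For $y\in\mathcal H$, let

$$
J_y(\nu)=\langle p_\nu,y\rangle-\psi(\nu),\qquad g(y)=\sup_{\nu\in\mathcal P}J_y(\nu).
$$

Let $g_1(y)$ be the same supremum over measures supported in $[1,\infty)$. By (P1) and (P2), $0\le g(y)\le\frac12\|y\|^2$. By (P1),

$$
J_y((1-t)\nu+t\nu')\ge(1-t)J_y(\nu)+tJ_y(\nu')+\tfrac12t(1-t)\|p_\nu-p_{\nu'}\|^2 .
$$

So along every maximizing sequence, $p_\nu$ converges to one limit $\pi(y)$, and

$$g(y)-J_y(\nu)\ge\tfrac12\|p_\nu-\pi(y)\|^2\qquad\forall\nu\in\mathcal P.$$

It follows that $0\le g(y')-g(y)-\langle\pi(y),y'-y\rangle\le\frac12\|y'-y\|^2$. Hence $g$ is convex with $1$-Lipschitz gradient $\pi$. The same argument applies to $g_1$, and it yields

$$
\tfrac12\|\nabla g_1(y)-\nabla g(y)\|^2\le g(y)-g_1(y). \tag{14}
$$

Let $V_tw=e^{-\alpha t}w(\cdot+t)$. Then $V_ta(\xi)=a(e^{-2\alpha t}\xi)$. By (P2), $g(V_ty)=e^{-2\alpha t}g(y)$, and therefore $\nabla g(V_ty)=V_t\nabla g(y)$.

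The map $\nabla g_1$ is compact. Indeed, for bounded $y$, (P1) bounds $\mathsf E\nu$ for all near-maximizers. The corresponding $p_\nu$ form a totally bounded set, because $a$ is continuous and $\|a(\xi)\|=\sqrt\xi\,\|\chi\|$.

If $\nu$ is supported in $[1,\infty)$, then $p_\nu$ vanishes on the negative axis and $\hat p_\nu(\alpha)=\hat\chi(\alpha)$. Every value of $\nabla g_1$ inherits both properties.

*Step 2: a fixed-point equation.* For $p\in\mathcal H^N$, put

$$
\eta_p=\int_0^\infty e^{A_mr}B_mV_{-r}p\,dr,\qquad y=C_G\eta_p,\qquad\mathcal G(p)=(\nabla g_1(y_i))_{i=1}^N .
$$

Then $V_t\eta_p$ solves (4) with input $V_tp$. The map $\mathcal G$ is continuous and compact.

Suppose $p=\tau\mathcal G(p)$ with $\tau\in[0,1]$. Then $p$ and $y$ are supported in $[0,\infty)$, $\hat y=\Theta\hat p$, and $\hat p(\alpha)=\tau\hat\chi(\alpha)\mathbf 1$. For $\xi\le1$, the restriction of $a(\xi)$ to $[0,\infty)$ lies in $\mathcal K$, and its coefficient of $e^{-\alpha t}$ is $\xi\chi_0$. Hence (5) gives

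$$
\langle a(\xi),y_i\rangle=\tau\Lambda(\chi)\,\xi\qquad(0<\xi\le1). \tag{15}
$$

Together with (P3), this gives

$$
J_{y_i}(\nu\vee1)-J_{y_i}(\nu)\ge(\tau\Lambda(\chi)-\gamma)\big(\mathsf E(\nu\vee1)-\mathsf E\nu\big).
$$

The last bracket lies in $[0,1]$. By (14), the error $p^e=p-\tau(\nabla g(y_i))_i$ therefore satisfies

$$
\|p^e\|^2\le2N(\gamma-\tau\Lambda(\chi))_+ . \tag{16}
$$

*Step 3: contradiction.* The curve $V_t\eta_p$ is a trajectory of the team in the field

$$\tfrac m2\|y\|^2+\tau(L-m)g(y)\in\mathcal S(m,L),$$

perturbed by the input $V_tp^e$. Choose $t_0$ with $c_0e^{-\alpha't_0}\le\frac12e^{-\alpha t_0}$. Compare this curve with the unperturbed trajectory starting at $\eta_p$. By (3) and Gronwall's inequality,

$$
e^{-\alpha t_0}\|\eta_p\|\le\tfrac12e^{-\alpha t_0}\|\eta_p\|+c'\|p^e\|, \tag{17}
$$

where $c'$ does not depend on $p$ or $\tau$. By (16) and (17), all solutions of $p=\tau\mathcal G(p)$ lie in one bounded set.

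Schaefer's theorem [19] says that a continuous compact map with this property has a fixed point. At that point $\tau=1$, so $p^e=0$ by (16) and $\eta_p=0$ by (17). This contradicts (15), because $\Lambda(\chi)>0$. ∎

**Proof of Lemma 4.** Multiplying $\chi$ by $t$ multiplies potentials by $t^2$. After a unitary rescaling of time and such a multiplication, it suffices to treat $\alpha=\frac12$ and find a potential of absolutely bounded slope.

*Step 1: regularity of the curve.* We claim that, for an absolute constant $c_1$ and every $b=\langle a,e\rangle$ with $\|e\|=1$,

$$
\|a(\xi)\|^2\le c_1\xi,\qquad\|a(\xi)-a(\xi')\|^2\le c_1|\xi-\xi'|,\qquad\int_0^\infty\frac{(b(\xi')-b(\xi))^2}{(\xi'-\xi)^2}d\xi'\le c_1 . \tag{18}
$$

By (10) and Plancherel's theorem, $\|\chi\|\lesssim1$ and $\|\chi(\cdot-t)-\chi\|^2\lesssim|t|$. These give the first two bounds.

For the third, self-similarity allows us to take $\xi=1$. Write $b(e^t)=e^{t/2}\beta(t)$, where $\beta(t)=\langle\chi(\cdot-t),e\rangle$. The integral equals

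$$
\int_{\mathbb R}\frac{(e^{t/2}\beta(t)-\beta(0))^2}{4\sinh^2(t/2)}dt\lesssim\|\beta\|_\infty^2+\|\beta\|_2^2+\int_{\mathbb R}\frac{(\beta(t)-\beta(0))^2}{t^2}dt .
$$

The first two terms are bounded by (10). Let $e_k$ be the $L^2$ norm of the Fourier transform of $e$ on the $k$th octave, so that $\sum e_k^2\lesssim1$. By (10),

$$|\beta(t)-\beta(0)|\lesssim\sum_k\min(1,2^k|t|)\,2^{-k/2}e_k .$$

Hence the range $2^{-l}\le|t|<2^{1-l}$ contributes at most a constant times $(\sum_k2^{-|k-l|/2}e_k)^2$ to the last integral. Summing over $l$ with Young's inequality proves (18).

*Step 2: an entropy.* Let $k_s(y)=s/(\pi(s^2+y^2))$, and write $\mu_s=k_s*\mu$. For a finitely supported probability measure $\mu$ on $\mathbb R$, define

$$
H(\mu)=\int_0^\infty\Big(\int k_s\ln k_s\,dy-\int\mu_s\ln\mu_s\,dy\Big)ds .
$$

The integrand is nonnegative. The function $H$ is concave, vanishes on point masses, and is homogeneous of degree one under dilations. It has two further properties.

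**(H1)** Moving an outermost atom of mass $w$ by a distance $t$, without crossing another atom, changes $H$ by at most $2(1-w)t$.

To prove this, put the atom at $0$ and all others to its right. Moving it to the left increases the integrand at the speed

$$
w\int_0^\infty|k_s'(y)|\ln\frac{\mu_s(y)}{\mu_s(-y)}\,dy\ \ge0 .
$$

Use $\ln r\le r-1$ and $\mu_s(-y)\ge wk_s(y)$. The speed is then at most

$$
\int_{\mathbb R}\frac{2y}{s^2+y^2}\mu_s(y)\,dy=\int\frac{2\xi}{4s^2+\xi^2}\,d\mu(\xi).
$$

Its integral over $s$ is $(1-w)\pi/2$, which proves (H1). Collapsing the atoms one at a time shows that $H$ is finite, and that $H(\nu)\le2\mathsf E\nu$ on $\mathcal P$.

**(H2)** Let $I\subset(0,\infty)$ be a compact interval, and let $a_I$ be $a$ composed with the projection of $\mathbb R$ onto $I$. If $\mu\pm\sigma$ are finitely supported probability measures, then

$$
2H(\mu)-H(\mu+\sigma)-H(\mu-\sigma)\ge\frac1{2c_1}\Big\|\int a_I\,d\sigma\Big\|^2 .
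$$

The left side is at least $\iint\sigma_s^2/\mu_s\,dy\,ds$, because $(1+r)\ln(1+r)+(1-r)\ln(1-r)\ge r^2$. Fix a unit vector $e$, and let $b=\langle a_I,e\rangle$. By (18),

$$
\Gamma(\xi):=\int_{\mathbb R}\frac{(b(y)-b(\xi))^2}{(y-\xi)^2}dy\le3c_1 .
$$

Indeed, for $\xi\in I$, the interval and each of the two complementary half-lines contribute at most $c_1$. For $\xi\notin I$, $\Gamma(\xi)$ is at most its value at the nearest endpoint.

Let $b_s(y)=(k_s*b)(y)$ be the harmonic extension of $b$. The function $(b_s(y)-b(\xi))^2$ is bounded and has Laplacian $2|\nabla b_s|^2$. Apply Green's formula to it at the point $(\xi,t)$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives

$$
\iint|\nabla b_s(y)|^2k_s(y-\xi)\,dy\,ds\le\frac{\Gamma(\xi)}{2\pi}.
$$

This is one half of the local Douglas formula [20].

Since $\sigma$ has total mass zero, $\int b_{2s}\,d\sigma\to0$ as $s\to\infty$. Differentiating this quantity in $s$ shows that

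$$\int b\,d\sigma=-2\iint(\partial_sb_s)\,\sigma_s\,dy\,ds .$$

By Cauchy-Schwarz, $(\int b\,d\sigma)^2\le\frac{6c_1}\pi\iint\sigma_s^2/\mu_s$. Taking the supremum over $e$ proves (H2).

*Step 3: layers.* Property (P3) requires a cost proportional to the mass that is moved, which (H1) does not provide. We therefore apply $H$ separately to quantile layers.

Let $F$ be the distribution function of $\nu$, and let $q(t)=\min\{\xi:F(\xi)\ge t\}$. Fix $r\ge3$ and put $\lambda=2^{-r}$. Call a pair $0\le\theta\le\theta'$ *admissible* if $F\le8\lambda$ on $[\theta,\theta')$. For such a pair, let $\mu$ be the probability measure whose distribution function is $0$ below $\theta$, $F/(8\lambda)$ on $[\theta,\theta')$, and $1$ from $\theta'$ on. Define

$$
\Phi_r(\nu)=\sup_{(\theta,\theta')\text{ admissible}}\Big\{-\frac\lambda4H(\mu)+\int_0^\theta(\lambda-F)+\int_0^{\theta'}(5\lambda-F)\Big\}.
$$

For $r=2$, use the same formula with only $\theta\ge0$, with $\mu=\nu\vee\theta$, and without the last integral.

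By (H1), the entropy term is $(\lambda/2)$-Lipschitz in each variable. Consider the box

$$
q(\lambda/2)\le\theta\le q(3\lambda/2),\qquad q(9\lambda/2)\le\theta'\le q(11\lambda/2). \tag{19}
$$

When a variable outside its interval moves toward it, the corresponding integral increases at speed at least $\lambda/2$. So moving a pair linearly to the nearest point of the box does not decrease the objective, and it preserves admissibility. A pair $\theta=\theta'>q(11\lambda/2)$ is first moved as a whole to $q(11\lambda/2)$, which also increases the objective. Thus the supremum is attained in (19). This has three consequences.

(i) *$\Phi_r$ is convex.* A pair in (19) remains admissible when $F$ changes by at most $2\lambda$. On every sufficiently short segment of $\mathcal P$, $\Phi_r$ is therefore a supremum over one fixed family of pairs. For a fixed pair, $\mu$ is affine in $\nu$, so the objective is convex.

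(ii) *Strong convexity.* The interval $I_r=[q(2\lambda),q(4\lambda)]$ lies in $[\theta,\theta']$, or in $[\theta,\infty)$ if $r=2$. Keep the maximizing pair fixed and apply (H2). For $\nu\pm\sigma\in\mathcal P$ with $\sigma$ sufficiently small, we obtain

$$
\Phi_r(\nu+\sigma)+\Phi_r(\nu-\sigma)-2\Phi_r(\nu)\ge\frac{2^r}{512c_1}\Big\|\int a_{I_r}d\sigma\Big\|^2 . \tag{20}
$$

(iii) *Slope.* A maximizer in (19) for $\nu\vee1$ has $\theta\ge1$. It is admissible for $\nu$ and produces the same $\mu$. Hence

$$\Phi_r(\nu\vee1)-\Phi_r(\nu)\le2\int_0^1F=2\big(\mathsf E(\nu\vee1)-\mathsf E\nu\big).$$

*Step 4: summation.* Put $\Psi=\sum_{r\ge2}2^{-r/2}\Phi_r$. For $r\ge3$ we have $0\le\Phi_r\le6\lambda q(1)$, and also $\Phi_2\ge-\mathsf E\nu/8$. So the series converges, and $\Psi\ge-\mathsf E\nu/16$. Moreover, $\Psi$ is convex and satisfies (P2).

The intervals $I_r$ tile the convex hull of the support of $\nu$, and all but finitely many are single points. If $\nu\pm\sigma\in\mathcal P$, then $\sigma$ is supported in the support of $\nu$ and has total mass zero. Therefore

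$$\int a\,d\sigma=\sum_r\int a_{I_r}d\sigma .$$

Use (20), Cauchy-Schwarz and $\sum_{r\ge2}2^{-r/2}<2$. For sufficiently small $\sigma$, the second difference of $\Psi$ is at least $\|\int a\,d\sigma\|^2/(1024c_1)$.

Now set

$$\psi=1024c_1(\Psi+\mathsf E\nu).$$

On each open segment, $\psi-\frac12\|p_\nu\|^2$ is continuous and has nonnegative small second differences at every point. Hence it is convex there. Convexity extends to the endpoints because $\Psi$ is convex and $\|p_\nu\|^2$ is continuous.

Finally, $\|p_\nu\|^2\le c_1\mathsf E\nu$ by (18), so (P1) holds with $\epsilon=c_1$. By (iii), (P3) holds with $\gamma=5120c_1$. ∎

**Proof of Theorem 5.** Independent copies give $\alpha_1\le\alpha_N$.

*Upper bound.* Let $\alpha<\alpha_N$. The left side of (7) is at least $1+2\alpha\sum_k2^{-k}D_k(\alpha)$. Since $\kappa\ge2$, Lemma 1 gives

$$
\alpha\sum_k2^{-k}D_k(\alpha)\lesssim\kappa^{-1/2}. \tag{21}
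$$

This also controls $\sqrt{D_k(\alpha/2)}$ in every octave with $D_k(\alpha)\ge\frac14$.

It remains to treat the octaves with $D_k(\alpha)<\frac14$ and $D_k(\alpha/2)>0$, if there are any. In each of them, form $\mathcal B_k$ from the zeros with $\operatorname{Re}z_j>-\alpha/2$. These zeros satisfy $\alpha/2<\operatorname{Re}\zeta_j<|z_j|/4$. Hence $|z_j|>2\alpha$, and they are not real. With $\Omega=2^k$, we have

$$
\Omega>\alpha,\qquad\max\big(\alpha/\Omega,\,D_k(\alpha/2)\big)\le\delta_k\le\tfrac12 .
$$

Summing over these octaves, define $\chi\in\mathcal K$ by

$$
\hat\chi_k(s)=\frac{1-\mathcal B_k(s)}{s\sqrt{\delta_k}},\qquad\ell=\sum_k\hat\chi_k(\alpha),\qquad\hat\chi(s)=\sum_k\hat\chi_k(s)-\frac{\alpha\ell}{s+\alpha}.
$$

The formula for the factor of a conjugate pair gives $1-\mathcal B_k(\alpha)\asymp\alpha\delta_k/\Omega$. Therefore

$$
\ell\asymp\sum_k2^{-k}\sqrt{\delta_k}\lesssim1/\alpha,\qquad\Lambda(\chi)=\tfrac12(\kappa-1)\alpha\ell^2 .
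$$

Call $\Omega/4<|\omega|<6\Omega$ the band of $\chi_k$. Outside its band, $|\hat\chi_k|\lesssim\min(1/\Omega,\Omega/\omega^2)$ by (12) and (13). These parts, together with the last term of $\hat\chi$, add up to at most a constant times $1/(\alpha+|\omega|)$.

Each frequency lies in at most five bands. Inside its band,

$$|\hat\chi_k|\le\frac8{\Omega\sqrt{\delta_k}}\le\frac8\alpha,\qquad\int_{\rm band}|\hat\chi_k|^2d\omega\lesssim\frac1\Omega,$$

where the second bound uses (13). Thus $\chi$, divided by an absolute constant, satisfies (10).

Since $\alpha<\alpha_N$, Lemmas 3 and 4 force $\Lambda(\chi)\lesssim1/\alpha$. That is, $\alpha\ell\lesssim\kappa^{-1/2}$. Together with (21), this yields

$$\alpha T(\alpha/2)\lesssim\kappa^{-1/2}.$$

Either $\alpha<2\bar\alpha$, or $T(\alpha/2)\ge T(\bar\alpha)=\kappa^{-1/2}/\bar\alpha$. In both cases $\alpha\lesssim\bar\alpha$.

*Lower bound.* Let $\varepsilon\le1/64$ be a small absolute constant. Choose $\alpha\in(\varepsilon\bar\alpha/2,\varepsilon\bar\alpha)$ such that no zero has real part $-\alpha$. Write $T=T(\bar\alpha)$, so that $\alpha T\le\varepsilon\kappa^{-1/2}$.

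Every slow zero satisfies $\alpha/|z_j|^2\le T$, and hence $|z_j|\ge8\alpha$. In particular, real slow zeros are positive, and an octave containing one has $2^k\ge2/T$. Also $\mathcal B(\alpha)>0$ and $\mathcal B(\alpha)^{-2}\le e^{4\alpha T}\le4$.

Put $Y=1-(1-\mathcal B)^2$. This function is divisible by $\mathcal B$, and $Y(\alpha)\ge\frac34$. Pairing $\chi\in\mathcal K$ with the functions whose transforms are $1/(s+\alpha)$ and $Y/(s+\alpha)$ gives

$$X_1=\hat\chi(\alpha),\qquad X_2=\frac{\chi_0Y(\alpha)}{2\alpha}.$$

Since $-X_1X_2\le(X_1-X_2)^2/4$, we have $\Lambda(\chi)\le\kappa\alpha(X_1-X_2)^2$. By Plancherel and Cauchy-Schwarz, (9) therefore holds if

$$
\kappa\alpha M(\alpha)\int_{\mathbb R}\frac{|1-\mathcal B(\mathrm i\omega)|^4}{\omega^2\operatorname{Re}M(\mathrm i\omega)}\,d\omega<1 . \tag{22}
$$

Factor $\mathcal B=\prod\mathcal B_k$ by octaves. Define

$$\varrho(\omega)=\sum_{k:\,2^k<4|\omega|}|1-\mathcal B_k(\mathrm i\omega)|\quad\text{for }|\omega|\le\frac1{2T},$$

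and $\varrho=0$ elsewhere. Only octaves without real slow zeros occur in $\varrho$. By (12), $|1-\mathcal B|\lesssim T|\omega|+\varrho$ on the whole axis. Since also $|1-\mathcal B|\le2$,

$$
|1-\mathcal B(\mathrm i\omega)|^4\lesssim\min(1,T^4\omega^4)+\varrho(\omega)^2 . \tag{23}
$$

Let $\varrho_l$ be the $L^2$ norm of $\varrho$ on $2^l\le|\omega|<2^{l+1}$. Only finitely many $\varrho_l$ are nonzero, and these have $2^l\ge\alpha$. By (13), $\varrho_l\lesssim\sum_{k\le l+2}\sqrt{2^k\delta_k}$. Consequently

$$
\sum_l2^{-3l/2}\varrho_l\lesssim\sum_k2^{-k}\sqrt{\delta_k}\lesssim T .
$$

In (8), take $w_0=\alpha$, the weight $1$ at $\Omega=1/T$, and the weight $2^{-3l/2}\varrho_l/T$ at $\Omega=2^l$. These last weights have bounded sum, so $M(\alpha)\lesssim\alpha$. For $\Omega\ge\alpha$,

$$
\operatorname{Re}\frac{\Omega(\mathrm i\omega+\alpha)}{\mathrm i\omega+\alpha+\Omega}\ge\tfrac15\min(\Omega,\omega^2/\Omega).
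$$

Using the term at $\Omega=1/T$, the first part of (23) contributes at most a constant times $T^2$ to the integral in (22). Using the term at $\Omega=2^l$ on the $l$th octave, the second part contributes at most a constant times

$$T\sum_l2^{-3l/2}\varrho_l\lesssim T^2 .$$

The left side of (22) is thus $\lesssim\kappa\alpha^2T^2\le\varepsilon^2$. For small $\varepsilon$, Lemma 2 gives $\alpha_1\ge\varepsilon\bar\alpha/2$. ∎

**Proof of Lemma 7.** The function $\psi=\frac12\|p_\nu\|^2+\epsilon\,\mathsf E\nu$ satisfies (P1) and (P2). For $\xi<\xi'$ and $t=\ln(\xi'/\xi)/(2\alpha)$, we have

$$\langle a(\xi),a(\xi')\rangle=\sqrt{\xi\xi'}\,R(t).$$

The derivative of this expression in $\xi$ is the quantity under the supremum in (11). Also $R(0)/2\le\gamma_0$, since $R'(0+)\le0$.

Raising the lowest atom of $\nu$, of mass $w$, therefore increases $\frac12\|p_\nu\|^2$ at speed at most

$$w(1-w)\gamma_0+\tfrac12w^2R(0)\le w\gamma_0 .$$

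The measure $\nu\vee1$ is reached by such moves, so (P3) holds with $\gamma=\gamma_0+\epsilon$. Apply Lemma 3 with small $\epsilon$. ∎

**Proof of Theorem 8.** The quadratic formula is (7). Put $\zeta=z+\alpha$. The claimed value of $\alpha_N$ is the positive root of

$$2\kappa\alpha^2=\zeta(\zeta+\alpha).$$

For the upper bound, take $\chi=e^{-\zeta t}-(\alpha/\zeta)e^{-\alpha t}$. Then

$$\hat\chi(\alpha)=\hat\chi(\zeta)=\frac z{2\zeta(\zeta+\alpha)}>0,$$

so $R(t)=\hat\chi(\alpha)\chi(t)$ for $t\ge0$. Hence

$$
\gamma_0=\hat\chi(\alpha)\Big(\frac{\zeta+\alpha}{2\alpha}-\frac\alpha\zeta\Big),\qquad\Lambda(\chi)=\hat\chi(\alpha)(\kappa-1)\frac\alpha\zeta .
$$

Thus (11) holds whenever $2\kappa\alpha^2>\zeta(\zeta+\alpha)$.

For the lower bound, let $\chi=\chi_0e^{-\alpha t}+\chi_1e^{-\zeta t}$ and $w=\kappa M(\alpha)/M(\zeta)$. Condition (9) says that the form

$$
\frac w{2\alpha}\chi_0^2+\frac{w+1}{\zeta+\alpha}\chi_0\chi_1+\frac1{2\zeta}\chi_1^2
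$$

is positive definite. This holds exactly when $\alpha/\zeta<w<\zeta/\alpha$.

Multipliers (8) approximate $s+\alpha$ at these two points, by letting $w_0\to0$ and $\Omega_1\to\infty$ with $w_1=1$. Then $w\to2\kappa\alpha/(\zeta+\alpha)$. This limit lies in the required interval whenever $2\kappa\alpha^2<\zeta(\zeta+\alpha)$. Apply Lemma 2. ∎

**Proof of Theorem 9.** The quadratic formula is again (7). Scale time so that $\omega_0=1$, and let $\alpha\to0$ with $b=\kappa\alpha^3$ fixed.

For $\chi=e^{-\alpha t}(\sin t-\alpha)$, we have $\Lambda(\chi)\sim b/(2\alpha^2)$. Moreover, $e^{\alpha t}R(t)$ equals $\cos t/(4\alpha)$ plus a trigonometric polynomial of degree one with bounded coefficients. Hence $\gamma_0\sim1/(8\alpha^2)$. So (11) eventually holds if $b>\frac14$.

For the lower bound, take $M(s)=\alpha^2+(s+\alpha)/(s+\alpha+1)$. Then $M(\alpha)\sim2\alpha$ and $\operatorname{Re}M(\alpha\pm\mathrm i)=\frac12+O(\alpha)$. Write

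$$\chi=e^{-\alpha t}\big(\chi_0+\operatorname{Re}(\chi_1e^{\mathrm it})\big),\qquad\kappa'=\frac{(\kappa-1)M(\alpha)}{2\alpha}\sim\kappa,$$

with $\chi_1\in\mathbb C$. The difference of the two sides of (9) is at least

$$
(\kappa'-O(1))\chi_0^2-2\kappa'\alpha|\chi_0||\chi_1|+\Big(\frac1{8\alpha}-O(1)\Big)|\chi_1|^2 .
$$

This form is eventually positive definite if $b<\frac18$. Apply Lemma 2. ∎
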